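# Private Multi-Class Support Vector Machine via the Parallelogram Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Releasing a support vector machine (SVM) under differential privacy (DP) by weight perturbation requires a bound on how far one training sample can move the weights. Park, Choi, and Lee gave such a bound for all-in-one multi-class SVMs through a leave-one-out analysis. The shortest alternative we know goes through duality and strong convexity. We give a proof with a single idea: average the two optimal dual solutions on the samples that the datasets share, and apply the parallelogram law. It uses no optimality conditions, duality, or limits, and it yields their theorem with a constant that is never larger. The theorem concerns classifiers without unregularized biases, although the dual problem printed with it includes the equality constraint that such biases produce. We show separately that the stated bound is false under that constraint, and that the same idea proves twice the stated bound, where the factor two cannot be reduced.

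## 1 Introduction

A trained classifier can reveal the records it was trained on. Differential privacy (DP) [1, 2] limits this leakage, and one way to achieve it is to add noise to the learned weights. The noise must match the sensitivity of the weights, so the privacy proof comes down to one question: how much does the solution of an optimization problem change when one sample is replaced?

For binary support vector machines (SVMs), this question was studied by Chaudhuri et al. [3] and Rubinstein et al. [4]. Park, Choi, and Lee [5] turned to all-in-one multi-class SVMs, which fit every class in a single problem and so avoid splitting the privacy budget among classifiers. Their main result [5, Theorem 1] states that Gaussian noise calibrated to $\frac{2C}{n}\sqrt{\lambda_{\max}(G)}$ gives DP, where $G$ is the Gram matrix of the class encodings. Their proof extends a leave-one-out inequality of Zhang [6]. One can instead pass to the primal problem and use the stability of strongly convex minimization [7–9]. Both routes first derive an analytic property of a minimizer and then compare the solutions.

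In this paper, we use only the definition of a minimizer. We compare the two optimal solutions with one explicit pair of feasible solutions, and a single identity gives the result. In summary, the argument (i) proves the theorem of [5] in a few lines, (ii) replaces $\lambda_{\max}(G)$ by the largest diagonal entry of $G$, and (iii) extends to unregularized biases, where the bound of [5] must be doubled. The complete proof of the main theorem is Appendix B.1, which does not depend on part (iii).

## 2 Backgrounds

### 2.1 Differential Privacy

Two datasets of size $n$ are *neighboring* if one is obtained from the other by replacing one sample.

**Definition 1** (Differential privacy). A randomized mechanism $\mathcal M$ is $(\epsilon,\delta)$-DP if
$$\Pr[\mathcal M(D)\in\mathcal O]\le e^\epsilon\Pr[\mathcal M(D')\in\mathcal O]+\delta$$
for all neighboring $D,D'$ and all measurable $\mathcal O$.

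**Definition 2** ($L_2$ sensitivity). The sensitivity of $f$ is the supremum of $\|f(D)-f(D')\|$ over neighboring $D,D'$. Throughout, $\|\cdot\|$ is the Euclidean norm for vectors and the Frobenius norm for matrices.

As in [5], two standard facts turn a sensitivity bound into a privacy guarantee.

**Remark 1** (Post-processing [2]). A data-independent function of the output of an $(\epsilon,\delta)$-DP mechanism is $(\epsilon,\delta)$-DP.

**Remark 2** (Analytic Gaussian mechanism [10]). Let $\epsilon\ge0$ and $\delta\in(0,1)$, and let $f$ have sensitivity $\Delta>0$. Adding independent $\mathcal N(0,\sigma^2)$ noise to each coordinate of $f$ is $(\epsilon,\delta)$-DP exactly when
$$\Phi\Big(\frac{\Delta}{2\sigma}-\frac{\epsilon\sigma}{\Delta}\Big)-e^\epsilon\,\Phi\Big(-\frac{\Delta}{2\sigma}-\frac{\epsilon\sigma}{\Delta}\Big)\le\delta,\tag{1}$$
where $\Phi$ is the standard normal distribution function. The left side has derivative $\Phi'(\mu/2-\epsilon/\mu)>0$ in $\mu=\Delta/\sigma$. It therefore suffices to satisfy (1) with an upper bound on the sensitivity.

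### 2.2 Multi-class Support Vector Machine

Let $D=\{(\mathbf x_i,y_i)\}_{i=1}^n$ with $\mathbf x_i\in\mathbb R^d$, $\|\mathbf x_i\|\le\kappa$, and $y_i\in[c]$, where $c\ge2$. The normalization in [5] is $\kappa=1$. For the regularization parameter $C>0$, put $a=C/n$.

Each pair of classes $y\ne p$ has a fixed encoding vector $\nu_{y,p}\in\mathbb R^c$, and each sample has a block of dual variables $\alpha_i=(\alpha_{i,p})_{p\ne y_i}$. The weight matrix is a linear function of these variables:
$$W(\alpha)=\sum_i\sum_{p\ne y_i}\alpha_{i,p}\,\mathbf x_i\,\nu_{y_i,p}^\top\in\mathbb R^{d\times c}.\tag{2}$$
The dual problem of the all-in-one SVM [5, 11] is
$$\min_\alpha\ Q(\alpha):=\frac12\|W(\alpha)\|^2-\sum_{i,p}\alpha_{i,p}\qquad\text{s.t.}\quad\alpha_{i,p}\ge0,\quad\sum_{p}\alpha_{i,p}\le a\quad\forall i.\tag{3}$$
Expanding $\|W(\alpha)\|^2$ gives the double sum written in [5], and their constraints $\alpha_{i,p}\le a$ are implied. A minimizer $\alpha$ exists by compactness, and we write $\tilde W_D=W(\alpha)$.

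Let $G_{pq}=\langle\nu_{y,p},\nu_{y,q}\rangle$ for $p,q\ne y$. If $G$ depends on $y$, then $\lambda_{\max}(G)$ denotes the largest eigenvalue over all $y$. The Crammer–Singer SVM (CS-SVM) [12] has $\nu_{y,p}=\mathbf e_y-\mathbf e_p$.

**Biases.** Unregularized biases in the classifier add the constraint
$$\sum_{i,p}\alpha_{i,p}\,\nu_{y_i,p}=\mathbf 0.\tag{4}$$
This constraint is printed in the dual problem of [5]. However, the classifier in their theorem has no bias, and neither their lemma nor their proof includes (4). We therefore prove their theorem for problem (3) in Section 3.2, and treat the problem with (4) in Section 3.3.

## 3 Sensitivity of Multi-Class SVM

### 3.1 Motivation: Advantages of Averaging for Sensitivity

By (2), each sample contributes one small term to the weight matrix. If the solutions for $D$ and $D'$ agreed on the shared samples, the sensitivity bound would be immediate. The difficulty is that replacing one sample may change every dual variable.

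We force agreement by averaging the two solutions on the shared samples. This preserves their sum. Once the sum is fixed, the parallelogram law says that the total objective is a constant plus a quarter of the squared distance between the two weight matrices. The optimal pair has the smallest total objective, so its weights are at least as close as those of the averaged pair. Table 1 compares this with the earlier routes.

**Table 1:** Routes to the sensitivity bound for problem (3).

| Route | Use of optimality | Further steps |
|---|---|---|
| Leave-one-out [5, 6] | subgradient conditions and a comparison of values | third problem on $n-1$ samples, rearrangement of double sums |
| Strong convexity [7–9] | quadratic growth at a nonsmooth minimizer | primal–dual correspondence, Lipschitz bound on the loss |
| Proximal map [13] | two variational inequalities | reduction to a proximal map, Cauchy–Schwarz |
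| Averaging (this paper) | one comparison of values | parallelogram law |

### 3.2 Weight Perturbation for All-in-One SVM

**Definition 3** (Weight perturbation [5]). Release $\hat W=[\hat{\mathbf w}_1,\dots,\hat{\mathbf w}_c]=\tilde W_D+Z$, where $Z$ has independent $\mathcal N(0,\sigma^2)$ entries.

Given neighboring datasets, number their samples $1,\dots,n+1$ so that $D$ omits sample $n+1$ and $D'$ omits sample $n$. Fix the dual variables of an omitted sample at zero. The two training problems then minimize the same function $Q$ over two feasible sets $\mathcal F$ and $\mathcal F'$.

**Lemma 1.** *Let $\alpha$ and $\alpha'$ minimize $Q$ over arbitrary sets $\mathcal F$ and $\mathcal F'$. If $\beta\in\mathcal F$, $\beta'\in\mathcal F'$, and $\beta+\beta'=\alpha+\alpha'$, then*
$$\|W(\alpha)-W(\alpha')\|\le\|W(\beta)-W(\beta')\|.$$

When $\mathcal F=\mathcal F'$ is convex, the choice $\beta=\beta'=(\alpha+\alpha')/2$ shows that $\tilde W_D$ does not depend on the minimizer chosen. Averaging only the shared blocks gives the main theorem.

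**Theorem 1** (DP guarantee of weight perturbation; cf. [5, Theorem 1]). *Let $\rho=\max_{y\ne p}\|\nu_{y,p}\|$. For problem (3) and all neighboring $D,D'$,*
$$\|\tilde W_D-\tilde W_{D'}\|\le\frac{2C\kappa}{n}\,\rho\le\frac{2C\kappa}{n}\sqrt{\lambda_{\max}(G)}.\tag{5}$$
*If $\sigma$ satisfies (1) with $\Delta$ equal to either bound, then $\hat W$ and the classifier $\hat f(\mathbf x)=\arg\max_k\hat{\mathbf w}_k^\top\mathbf x$ are $(\epsilon,\delta)$-DP.*

Both statements are proved in Appendix B.1. The second bound, with $\kappa=1$, is the theorem of [5]. (Their statement prints the noiseless weights inside $\hat f$; their post-processing argument concerns the noisy ones.)

The first bound matters for CS-SVM. There $G=I+\mathbf 1\mathbf 1^\top$ has order $c-1$, so $\lambda_{\max}(G)=c$. The value $\sqrt{\lambda_{\max}(G)}=\sqrt2$ used in [5] is thus correct only for $c=2$. Since $\rho=\sqrt2$, Theorem 1 shows that their calibration $2\sqrt2\,C/n$ is nevertheless valid for problem (3) for every $c$.

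### 3.3 Weight Perturbation with Unregularized Biases

With constraint (4), the bound (5) already fails on four samples.

**Example 1.** Take CS-SVM with $c=2$, $d=1$, $\kappa=1$, and $a\le1/8$. Writing samples as $(x,y)$, let
$$D=\{(1,1),(1,1),(-1,2),(-1,2)\},\qquad D'=\{(1,1),(1,1),(-1,2),(-1,1)\}.$$
Each dataset has four scalar dual variables, and $W=(w,-w)$.

For $D$, we have $w=\sum_i\alpha_i\le4a\le\frac12$, and $Q=w^2-w$ is strictly decreasing on this range. The choice $\alpha_i=a$ for all $i$ satisfies (4), so the optimum has $w=4a$.

For $D'$, constraint (4) reads $\alpha_1+\alpha_2+\alpha_4=\alpha_3$, so $Q=w^2-2\alpha_3\ge-2a$. The choice $(0,0,a,a)$ attains this value, so the optimum has $w=0$.

The weight matrices are at distance $4\sqrt2\,a$, twice the bound in (5).

Averaging every shared block may now violate (4). Lemma 1 still applies if we average only a part of the difference that respects this constraint.

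**Theorem 2** (Sensitivity with biases). *Let $\nu_{y,p}=\mathbf e_y-\mathbf e_p$, and add constraint (4) to problem (3).*

*(a) For all neighboring $D,D'$,*
$$\|\tilde W_D-\tilde W_{D'}\|\le\frac{4C\kappa}{n}\sqrt c=\frac{4C\kappa}{n}\sqrt{\lambda_{\max}(G)}.$$

*(b) For every $c\ge2$ and $r\in(0,1)$, there are $n$, $d$, $C$, and neighboring datasets with $\kappa=1$ such that*
$$\|\tilde W_D-\tilde W_{D'}\|\ge r\,\frac{4C}{n}\sqrt{2\lfloor c/2\rfloor}.$$

The proof is in Appendix B.2. By Remark 2, calibrating to the bound in (a) makes $\hat W$ private. For $r$ close to $1$, the distance in (b) exceeds $\frac{2C}{n}\sqrt c$. Hence, for every $c$, the least noise allowed by the formula of [5] does not in general give $(\epsilon,\delta)$-DP when (4) is imposed.

## 4 Related Works

Bousquet and Elisseeff [7] proved the stability of regularized minimization, which underlies output perturbation for binary classifiers [3, 4]. The sensitivity bound $2L/(\lambda n)$ for $L$-Lipschitz losses and $\lambda$-strongly convex objectives is standard [8, 9]. Hamm et al. [14] obtained the class-independent factor $2\sqrt2$ for softmax regression, and Hernandez et al. [15] used the corresponding $\sqrt2$ bound on Crammer–Singer subgradients. The first constant in (5) also follows from this theory together with duality, so our contribution to Theorem 1 is its proof.

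The closest idea is in [7], where two primal minimizers are moved toward each other by a fraction $t$. There the sharp constant requires $t\to0$. In the dual, the unshared blocks can stay fixed, and $t=1/2$ loses nothing. Vapnik and Chapelle [16] also compared SVM dual solutions with modified feasible points, in order to bound leave-one-out errors. Combining a midpoint with the parallelogram law is the classical device behind the Hilbert projection theorem, and inequality (6) below can be viewed as an instance of Moreau's nonexpansiveness of proximal maps [13].

Rubinstein and Aldà [17] considered the private release of a binary SVM together with its bias. The cycle decomposition used for Theorem 2 is standard [18], and its use for perturbed network flows follows Granot and Veinott [19].

## 5 Conclusion

The privacy of weight perturbation for all-in-one SVMs follows from one averaging step and the parallelogram law. The same lemma shows that unregularized biases can be accommodated by doubling the bound of [5], and examples show that no smaller factor works in general.

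**Limitation and Social Impact:** The guarantees assume exact minimizers, and a feature bound and hyperparameters fixed independently of the data. Theorem 2 covers the weights only, so releasing biases needs its own privacy budget. We do not treat the gradient perturbation results of [5]. Practitioners should check whether their solver imposes (4), since this changes the noise required.

## References

[1] C. Dwork, F. McSherry, K. Nissim, and A. Smith. Calibrating noise to sensitivity in private data analysis. *TCC*, 2006.

[2] C. Dwork and A. Roth. The algorithmic foundations of differential privacy. *Found. Trends Theor. Comput. Sci.*, 9(3–4):211–407, 2014.

[3] K. Chaudhuri, C. Monteleoni, and A. D. Sarwate. Differentially private empirical risk minimization. *JMLR*, 12:1069–1109, 2011.

[4] B. I. P. Rubinstein, P. L. Bartlett, L. Huang, and N. Taft. Learning in a large function space: Privacy-preserving mechanisms for SVM learning. *J. Privacy and Confidentiality*, 4(1):65–100, 2012.

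[5] J. Park, Y. Choi, and J. Lee. Multi-class support vector machine with differential privacy. *NeurIPS*, 2025. arXiv:2510.04027.

[6] T. Zhang. A leave-one-out cross validation bound for kernel methods with applications in learning. *COLT*, 2001.

[7] O. Bousquet and A. Elisseeff. Stability and generalization. *JMLR*, 2:499–526, 2002.

[8] S. Shalev-Shwartz and S. Ben-David. *Understanding Machine Learning*, Chapter 13. Cambridge University Press, 2014.

[9] A. Lowy and M. Razaviyayn. Output perturbation for differentially private convex optimization: Faster and more general. arXiv:2102.04704.

[10] B. Balle and Y.-X. Wang. Improving the Gaussian mechanism for differential privacy: Analytical calibration and optimal denoising. *ICML*, 2018.

[11] Ü. Doğan, T. Glasmachers, and C. Igel. A unified view on multi-class support vector classification. *JMLR*, 17, 2016.

[12] K. Crammer and Y. Singer. On the algorithmic implementation of multiclass kernel-based vector machines. *JMLR*, 2:265–292, 2001.

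[13] J.-J. Moreau. Proximité et dualité dans un espace hilbertien. *Bull. Soc. Math. France*, 93:273–299, 1965.

[14] J. Hamm, Y. Cao, and M. Belkin. Learning privately from multiparty data. *ICML*, 2016. arXiv:1602.03552.

[15] A. P. Hernandez, M. Ibrahim, and N. Gebraeel. Private and distributionally robust federated multiclass classification. arXiv:2610.13631, 2026.

[16] V. Vapnik and O. Chapelle. Bounds on error expectation for support vector machines. *Neural Computation*, 12(9):2013–2036, 2000.

[17] B. I. P. Rubinstein and F. Aldà. Pain-free random differential privacy with sensitivity sampling. *ICML*, 2017.

[18] D. P. Bertsekas. *Network Optimization: Continuous and Discrete Models*. Athena Scientific, 1998.

[19] F. Granot and A. F. Veinott, Jr. Substitutes, complements and ripples in network flows. *Math. Oper. Res.*, 10(3):471–497, 1985.

## A Notations

| Symbol | Meaning |
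|---|---|
| $n,\ d,\ c$ | numbers of samples, features, and classes |
| $a=C/n$ | bound on the sum of one sample's dual variables |
| $\kappa,\ \rho$ | bounds on the norms of features and encoding vectors |
| $W(\alpha),\ Q(\alpha)$ | weight matrix (2) and dual objective (3) |
| $\mathcal F,\ \mathcal F'$ | feasible sets for $D$ (block $n+1$ is zero) and $D'$ (block $n$ is zero) |
| $\tilde W_D,\ \hat W$ | optimal and released weights |

## B Proofs

### B.1 Proof of Theorem 1

**(Restated) Lemma 1.** *Let $\alpha,\alpha'$ minimize $Q$ over $\mathcal F,\mathcal F'$. If $\beta\in\mathcal F$, $\beta'\in\mathcal F'$, and $\beta+\beta'=\alpha+\alpha'$, then $\|W(\alpha)-W(\alpha')\|\le\|W(\beta)-W(\beta')\|$.*

*Proof.* Since $W$ is linear, the parallelogram law gives
$$Q(\beta)+Q(\beta')=2\,Q\Big(\frac{\beta+\beta'}{2}\Big)+\frac14\|W(\beta)-W(\beta')\|^2.$$
The same identity holds for $\alpha,\alpha'$, with the same midpoint. The claim is therefore equivalent to $Q(\alpha)+Q(\alpha')\le Q(\beta)+Q(\beta')$, which holds by minimality. ∎

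**(Restated) Theorem 1.** *For problem (3), $\|\tilde W_D-\tilde W_{D'}\|\le2a\kappa\rho\le2a\kappa\sqrt{\lambda_{\max}(G)}$. Noise calibrated by (1) to either bound makes $\hat W$ and $\hat f$ $(\epsilon,\delta)$-DP.*

*Proof.* Let $\alpha,\alpha'$ be optimal for $D,D'$. Put $m_i=(\alpha_i+\alpha_i')/2$ and
$$\beta=(m_1,\dots,m_{n-1},\ \alpha_n,\ 0),\qquad\beta'=(m_1,\dots,m_{n-1},\ 0,\ \alpha'_{n+1}).$$
These are feasible for $D$ and $D'$, because (3) constrains each block separately to a convex set. Their sum is $\alpha+\alpha'$. The shared blocks cancel in $W(\beta)-W(\beta')$, so Lemma 1 gives
$$\|\tilde W_D-\tilde W_{D'}\|\le\Big\|\sum_p\alpha_{n,p}\,\mathbf x_n\nu_{y_n,p}^\top-\sum_p\alpha'_{n+1,p}\,\mathbf x_{n+1}\nu_{y_{n+1},p}^\top\Big\|.\tag{6}$$
Each matrix $\mathbf x\nu^\top$ has norm at most $\kappa\rho$, and the nonnegative coefficients in each sum total at most $a$. The right side is thus at most $2a\kappa\rho$. Since $\rho^2$ is a diagonal entry of a Gram matrix $G$, we have $\rho^2\le\lambda_{\max}(G)$. Remark 2 gives the privacy of $\hat W$, and Remark 1 gives that of $\hat f$. ∎

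### B.2 Proof of Theorem 2

**(Restated) Theorem 2(a).** *For CS-SVM with constraint (4), $\|\tilde W_D-\tilde W_{D'}\|\le4a\kappa\sqrt c$.*

*Proof.* Form a network whose nodes are the $c$ classes and the $n+1$ samples. A vector $\alpha$ places flow $\sum_p\alpha_{i,p}$ on the arc $y_i\to i$, and flow $\alpha_{i,p}$ on the arc $i\to p$ for each $p\ne y_i$. Flow is conserved at every sample, and (4) says that it is conserved at every class. The feasible vectors are therefore exactly the circulations with all flows in $[0,a]$ and no flow through the omitted sample. By (2),
$$\text{column }k\text{ of }W(\alpha)=\sum_i(\text{net flow from class }k\text{ to sample }i)\,\mathbf x_i.\tag{7}$$

Let $\alpha,\alpha'$ be optimal for $D,D'$. In the circulation $\alpha-\alpha'$, reverse the arcs with negative flow. A nonzero nonnegative circulation contains a simple directed cycle, and subtracting the largest possible multiple of that cycle empties an arc. Repeating this gives
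$$\alpha-\alpha'=\sum_jt_j\chi_j,\qquad t_j>0,$$
where each $\chi_j$ is a unit flow around a simple cycle, agreeing in sign with $\alpha-\alpha'$ on every arc it uses.

Let $h$ be the sum of the terms whose cycles avoid samples $n$ and $n+1$. Put $\beta=\alpha-h/2$ and $\beta'=\alpha'+h/2$. Both are circulations, and their flow on each arc lies between those of $\alpha$ and $\alpha'$. The flows at samples $n$ and $n+1$ are unchanged. Hence $\beta,\beta'$ are feasible for $D,D'$, and Lemma 1 gives
$$\|\tilde W_D-\tilde W_{D'}\|\le\|W(\alpha-\alpha'-h)\|\le\sum_{j:\ \chi_j\text{ visits }n\text{ or }n+1}t_j\,\|W(\chi_j)\|.$$

Since $\alpha'_n=0$, the cycles through sample $n$ have total weight $\sum_p\alpha_{n,p}\le a$. Likewise, those through sample $n+1$ have total weight at most $a$. A simple cycle visits each class at most once, so by (7) every column of $W(\chi_j)$ is zero or a difference of two feature vectors. Thus $\|W(\chi_j)\|\le2\kappa\sqrt c$, and the sum is at most $4a\kappa\sqrt c$. ∎

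**(Restated) Theorem 2(b).** *For CS-SVM with constraint (4), every $c\ge2$, and every $r\in(0,1)$, some neighboring datasets with $\kappa=1$ satisfy $\|\tilde W_D-\tilde W_{D'}\|\ge4ar\sqrt{2\lfloor c/2\rfloor}$.*

*Proof.* Example 1 covers $c=2$, so let $c\ge3$. Put $\theta=\sqrt{(1-r^2)/5}$. For a large integer $N$, choose $C$ so that $a=1/(4cN\theta^2)$. The samples have features $\mathbf x=(rs,\theta\mathbf u)\in\mathbb R^{1+c}$ as listed below, all of norm at most $1$. Each sample is also assigned a *target* class different from its label.

| Samples | Copies | Label | $s$ | $\mathbf u$ | Target in $D$ | Target in $D'$ |
|---|---|---|---|---|---|---|
| background, each ordered pair $k\ne l$ | $N$ | $k$ | $0$ | $2\mathbf e_k+\mathbf e_l$ | $l$ | $l$ |
| chain, $k=1,\dots,c-1$ | $2$ | $k+2$ (mod $c$) | $(-1)^k$ | $\mathbf e_k+\mathbf e_{k+1}$ | $k$ | $k+1$ |
| filler, $l\in\{1,c\}$ | $1$ | $2$ | $0$ | $\mathbf e_l$ | $l$ | $l$ |
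| only in $D$ | $1$ | $1$ | $1$ | $\mathbf e_c$ | $c$ | – |
| only in $D'$ | $1$ | $c$ | $1$ | $\mathbf e_1$ | – | $1$ |

For either dataset, set $\alpha_{i,p}=a$ when $p$ is the target of sample $i$, and $\alpha_{i,p}=0$ otherwise.

*Feasibility.* Constraint (4) asks that each class occur equally often as a label and as a target. The background satisfies this by symmetry. Among the other samples, every class occurs twice in each role, except that class $1$ in $D$, and class $c$ in $D'$, occurs three times in each role.

*Optimality.* The background contributes nothing to the first row of $W(\alpha)$. To the other rows it contributes
$$aN\theta\sum_{k<l}(\mathbf e_k-\mathbf e_l)(\mathbf e_k-\mathbf e_l)^\top=aN\theta\,(cI-\mathbf 1\mathbf 1^\top).$$
The remaining $2c+1$ samples contribute $O(1/N)$, with $c$ and $r$ fixed.

Put $b_k=-k/(8c)$ for $D$ and $b_k=k/(8c)$ for $D'$. The convex function $L(\beta)=Q(\beta)+\sum_{i,p}\beta_{i,p}(b_{y_i}-b_p)$ equals $Q$ wherever (4) holds. For a sample $i$ with vector $\mathbf u$,
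$$\frac{\partial L}{\partial\beta_{i,p}}(\alpha)=\frac{u_{y_i}-u_p}{4}+b_{y_i}-b_p-1+O(1/N).$$
Any two of the $b_k$ differ by less than $1/8$. Among $p\ne y_i$, the target is therefore the unique maximizer of $u_p/4+b_p$, with $b$ breaking the tie between $k$ and $k+1$ for chain samples. For large $N$, the derivative is thus smallest at the target, where it is at most $\frac14+\frac18-1+O(1/N)<0$.

It follows that $\langle\nabla L(\alpha),\beta-\alpha\rangle\ge0$ for every $\beta$ satisfying the constraints of (3). By convexity, $\alpha$ minimizes $L$ on that set, so it minimizes $Q$ once (4) is added.

*Distance.* The first row of $\tilde W_D-\tilde W_{D'}$ is
$$2ar\Big[(\mathbf e_1-\mathbf e_c)+\sum_{k=1}^{c-1}(-1)^k(\mathbf e_{k+1}-\mathbf e_k)\Big]^\top.$$
Its first $c-1$ entries have absolute value $4ar$, and so does the last when $c$ is even. Its norm is therefore at least $4ar\sqrt{2\lfloor c/2\rfloor}$. ∎
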